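\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A Sharp Spectral Criterion for Finite-Time Stabilization by a Scalar Sign-Changing Damping, with Applications to Beam, Wave and Plate Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the bilinear system $y''+\Lambda^2y=u(t)y'$, where $\Lambda$ is self-adjoint with spectrum $\Sigma\subset(0,\infty)$ and the scalar control $u$ may change sign. Its control operator is not coercive, even on the observable subspace. We show that the best contraction of the energy norm in time $T$ equals the value of a convex extremal problem for functions of exponential type on $\Sigma$. This value vanishes beyond a critical time $T_*$, which is half the Fourier gap characteristic of $\Sigma\cup-\Sigma$. If $T_*=0$, one control, smooth before the settling time but unbounded, brings all solutions to rest in any prescribed time. If $T_*>0$ and $\Lambda$ has compact resolvent, no feedback that is locally Lipschitz away from the origin gives global finite-time stability. Arbitrary decay rates can be achieved if and only if $T_*<\infty$. We find $T_*=0$ for hinged beams and square plates, $T_*=L$ for a string of length $L$, $T_*=ab/4$ for almost every hinged $a\times b$ plate, and $T_*=\infty$ for rectangular membranes.
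\end{abstract}

\begin{keyword}
Bilinear systems \sep Finite-time stabilization \sep Non-coercive control operator \sep Time-dependent damping \sep Gap problem.
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper is concerned with the bilinear system
\begin{equation}\label{eq:y}
y''(t)+\Lambda^2y(t)=u(t)\,y'(t),\qquad t>0,
\end{equation}
where $\Lambda$ is a self-adjoint operator on a real Hilbert space $X$, its spectrum $\Sigma$ satisfies $\omega_1:=\min\Sigma>0$, and $u(t)\in\R$. In the variable $z=(p,q)=(\Lambda y,y')\in\calH:=X\times X$, it reads
\begin{equation}\label{eq:z}
z'=Az+u(t)Bz,\qquad A(p,q)=(\Lambda q,-\Lambda p),\qquad B(p,q)=(0,q).
\end{equation}
This models a vibrating structure whose damping coefficient is the control. We ask whether this single scalar input can bring every motion exactly to rest in finite time.

The Lyapunov theory of finite-time stability was developed in finite dimension in \cite{BB}. In Hilbert spaces, finite-time stabilizing laws were built by homogeneity in \cite{PCR,SJ}, and directly for the bilinear heat equation in \cite{O21}; see also the lecture notes \cite{O26}. Coercivity of the control operator is a recurring assumption in this literature. To weaken it, Fenza, Labbadi and Ouzahra \cite{FLO} split the state space along the unobservable subspace $\mathcal W$. They show that the free semigroup must be nilpotent on $\mathcal W$, and they stabilize the part in $\mathcal W^\perp$ under an inequality between $A$ and $B$. For \eqref{eq:z} we have $\mathcal W=\{0\}$, but that inequality never holds (Remark~\ref{rem:H2}). So their results leave this basic hyperbolic model undecided.

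The closest work on \eqref{eq:y} is that of Ghisi, Gobbino and Haraux \cite{GGH}, who treat discrete spectra and $u\le0$. With pulsating coefficients they obtain a decay faster than every exponential, and any prescribed decay rate when the reciprocals of the frequencies are summable. They ask whether the achievable rates are limited in infinite dimension, and what happens for continuous spectra. Products of cosines generated by velocity resets also appear in optimization \cite{W}. Finite-time extinction of a string by a damping that is singular in \emph{space} is due to Castro and Cox \cite{CC}. Minimal times for the approximate controllability of a different bilinear wave equation are studied in \cite{BPP}.

Our answer is expressed through
\[
E(T)=\inf\Big\{\sup_{\omega\in\Sigma}\Big|\int\phi(t)\cos(\omega t)\,dt\Big| :\ \phi\in C_c^\infty(-T,T)\text{ real and even},\ \int\phi=1\Big\}
\]
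and $T_*=\inf\{T>0:E(T)=0\}\in[0,\infty]$. We prove that the infimum over all $u\in L^1(0,T)$ of the norm of the evolution operator at time $T$ is exactly $E(T)$. Three regimes follow.
\begin{itemize}
\item If $T_*=0$, the system is stabilized in any prescribed time by a linear time-varying feedback. It is also stabilized by a sampled feedback that measures only the energy.
\item If $0<T_*<\infty$, every decay rate can be achieved. However, for $\Lambda$ with compact resolvent, global finite-time stabilization is impossible, both by feedbacks that are locally Lipschitz away from $0$ and with a settling time that is continuous at $0$.
\item If $T_*=\infty$, the positive function $E$ limits all uniform decay rates. For $\Lambda$ with compact resolvent, some states cannot be steered to zero in any finite time.
\end{itemize}
Controls are understood in the sense of Definition~\ref{def:adm}. The last regime includes rectangular membranes. Its bound holds in particular for $u\le0$, so the limit asked about in \cite{GGH} exists there. The number $2T_*$ is the gap characteristic of $\Sigma\cup-\Sigma$, for which Poltoratski \cite{P} has given a metric formula.

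The main difficulty is to keep the state bounded while it is being contracted. We write a nearly optimal function as a product of elementary factors, each produced by two pulses. We then choose, order and slow down these factors so that the overshoot does not depend on the final accuracy.

Section 2 collects the harmonic analysis that we need. Section 3 contains the stabilization theorems, and Section 4 computes $T_*$. Beam, wave and plate equations are treated in Section 5, and Section 6 concludes.

\section{Review on functions of exponential type and Fourier gaps}

Let $\calF_T$ be the space of functions $f(\omega)=\int\phi(t)\cos(\omega t)\,dt$ with $\phi\in C_c^\infty(-T,T)$ real and even. It is stable under multiplication by real even polynomials, and $\calF_T\calF_{T'}\subset\calF_{T+T'}$. Taking $\phi$ in a Gevrey class gives, for all $\delta>0$ and $0<\gamma<1$, a function $f\in\calF_\delta$ with
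\begin{equation}\label{eq:gevrey}
f(0)=1,\qquad |f(\zeta)|\le C\exp\big(\delta|\im\zeta|-|\zeta|^\gamma\big),\quad\zeta\in\mathbb C.
\end{equation}
The next classical result is used only in Theorem~\ref{th:regular}.

\begin{theorem}[Ingham, Levinson; {\cite[Chapters VII and X]{K}}]\label{th:IL}
Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and let $J(\psi)=\int_1^\infty\psi(\omega)\omega^{-2}d\omega$.
\begin{enumerate}
\item[(a)] If $J(\psi)<\infty$, every $\calF_\delta$ contains an $f$ with $f(0)=1$ and $|f(\omega)|\le Ce^{-\psi(|\omega|)}$ on $\R$.
\item[(b)] If $J(\psi)=\infty$, a measure $\rho$ on $\R$ with $\int e^{\psi(|\omega|)}d|\rho|<\infty$ whose Fourier transform vanishes on an interval is zero.
\end{enumerate}
\end{theorem}

\begin{definition}
A \emph{weight} is a continuous function $w:\Sigma\to[0,1]$. We set
\[
E_w(T)=\inf\{\textstyle\sup_\Sigma w|f|:\ f\in\calF_T,\ f(0)=1\},
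\]
so that $E=E_1$. The \emph{gap characteristic} $\mathbf G$ is the supremum of the lengths of the intervals on which the Fourier transform of some nonzero finite complex measure on $\Sigma\cup-\Sigma$ vanishes. It is $0$ if there is no such interval.
\end{definition}

The function $E$ is nonincreasing, positive for $T<T_*$, and zero for $T>T_*$. The following duality is standard; compare \cite[Section 3]{P}.

\begin{lemma}\label{lem:dual}
We have $E_w(T)>0$ if and only if there is a finite real measure $\nu$ on $\Sigma$ with
\begin{equation}\label{eq:nu}
\int\cos(t\omega)\,w(\omega)\,d\nu(\omega)=1,\qquad|t|\le T.
\end{equation}
In that case one can take $\|\nu\|\le1/E_w(T)$. Moreover, $2T_*=\mathbf G$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:nu} means that $\int wf\,d\nu=f(0)$ for all $f\in\calF_T$. So it implies $E_w(T)\ge1/\|\nu\|$. Conversely, if $E_w(T)>0$, then $wf\mapsto f(0)$ is a functional of norm $1/E_w(T)$ on a subspace of $C_0(\Sigma)$. The Hahn--Banach and Riesz theorems give $\nu$.

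Let $T<T_*$, let $\nu$ satisfy \eqref{eq:nu} with $w=1$, and let $\tilde\nu$ be its even part. For small $\delta>0$, the measure $(1-e^{i\delta\omega})\tilde\nu$ is nonzero and its Fourier transform vanishes on an interval of length $2T-\delta$. Thus $\mathbf G\ge2T_*$.

Now let $2T<\mathbf G$. After a modulation, we have a measure $\rho\ne0$ on $\Sigma\cup-\Sigma$ with $\hat\rho=0$ on $[-T,T]$. By the Stone--Weierstrass theorem, there is a smallest $k\ge1$ with $\int\omega^{-k}d\rho\ne0$. Integrating $k$ times shows that the Fourier transform of $\omega^{-k}\rho$ is a nonzero constant on $[-T,T]$. Hence $|f(0)|\le C\sup_\Sigma|f|$ on $\calF_T$, and $T\le T_*$.
\end{proof}

\section{Finite-time stability of the bilinear system}

\subsection{Problem statement}

Let $S(t)$ be the unitary group generated by $A$. For locally integrable $u$, the evolution operator $\Phi_u(t)$ of \eqref{eq:z} is invertible and equals $M_u(t,\Lambda)$, where
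\[
\partial_tM_u(t,\omega)=\begin{pmatrix}0&\omega\\-\omega&u(t)\end{pmatrix}M_u(t,\omega),\qquad M_u(0,\omega)=I.
\]
Write $|\cdot|$ for the Euclidean norm and the associated matrix norm. The spectral theorem and Duhamel's formula give
\begin{equation}\label{eq:cont}
\|\Phi_u(t)\|=\sup_{\omega\in\Sigma}|M_u(t,\omega)|,\qquad
|M_u(t,\omega)-M_v(t,\omega)|\le e^{\|u\|_{L^1}+\|v\|_{L^1}}\|u-v\|_{L^1}.
\end{equation}
Since $\Phi_u(t)$ is invertible, a control that steers a nonzero state to zero cannot be integrable. Feedbacks such as $u=-\langle Bz,z\rangle^{-\mu}$, used in \cite{FLO}, may also be singular before the settling time. The following definition allows such singularities.

\begin{definition}\label{def:adm}
A pair $(u,z)$ is \emph{admissible} on $[0,T)$ if $u$ is measurable, $z\in C([0,T);\calH)$, the functions $u^+=\max(u,0)$ and $uBz$ are locally integrable on $[0,T)$, and
\[
z(t)=S(t)z(0)+\int_0^tS(t-s)u(s)Bz(s)\,ds.
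\]
It \emph{steers $z(0)$ to zero in time $T$} if $z(t)\to0$ as $t\to T$. The trajectory is then extended by zero. We denote by $\mathcal N_T$ the set of states that can be steered to zero in time at most $T$.
\end{definition}

\begin{remark}\label{rem:H2}
1) Hypothesis $(\mathbf H_2)$ of \cite{FLO} requires $\langle Az,Bz\rangle\le\varphi(z)\|Bz\|^2$ with $z\mapsto\varphi(z)Bz$ Lipschitz. Take $z=(p,-\eta\Lambda p)$ with $0\ne p\in D(\Lambda^2)$ and $\eta>0$. The inequality gives $\|\varphi(z)Bz\|\ge\|\Lambda p\|$, which contradicts continuity at $\eta=0$.

2) If $u\le0$, then $\|y'(t)\|\le\|z(0)\|$, so reaching zero takes a time at least $\|y(0)\|/\|z(0)\|$. This bound is invariant under scaling. Short settling times therefore require $u$ to take positive values.
\end{remark}

\subsection{The best contraction in a given time}

All our obstructions come from a quantity that no control can change for a certain time. The proof is the classical argument for finite speed of propagation.

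\begin{lemma}\label{lem:cons}
Let $(u,z)$ be admissible on $[0,T)$, with $z=(p,q)$. Suppose that $\xi\in X$ satisfies
\[
\langle p(0),\cos(s\Lambda)\xi\rangle=1,\qquad\langle q(0),\sin(s\Lambda)\xi\rangle=0,\qquad|s|\le T.
\]
Then $\langle p(t),\xi\rangle=1$ for $0\le t<T$.
\end{lemma}

\begin{proof}
Assume first that $\xi\in D(\Lambda)$. The functions
\[
P(t,s)=\langle p(t),\cos(s\Lambda)\xi\rangle-1,\qquad Q(t,s)=\langle q(t),\sin(s\Lambda)\xi\rangle
\]
are $C^1$ in $s$ and locally absolutely continuous in $t$. They satisfy $P_t=Q_s$ and $Q_t=P_s+uQ$, with $|uQ|\le\|uBz\|\|\xi\|$. For $I(t)=\int_{|s|<T-t}(P^2+Q^2)\,ds$ we get
\[
I'(t)=-(P-Q)^2(t,T-t)-(P+Q)^2(t,t-T)+2u\int_{|s|<T-t}Q^2ds\le2u^+(t)I(t).
\]
Since $I(0)=0$, we have $I\equiv0$, and so $P(t,0)=0$.

In general, take $f\in\calF_1$ with $f(0)=1$. The vector $f(\delta\Lambda)\xi\in D(\Lambda)$ satisfies the hypothesis with $T-\delta$ in place of $T$, and it tends to $\xi$ as $\delta\to0$.
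\end{proof}

To construct controls, we first use idealized operations on the mode of frequency $\omega$. A \emph{kick of size} $c\ge0$ is the map $(p,q)\mapsto(p,cq)$. The \emph{block} $(d,c)$ consists of free motion for a time $d$, a kick of size $c$, free motion for a time $d$, and a kick of size $0$. It sends $(p,0)$ to $(Gp,0)$, where
\begin{equation}\label{eq:G}
G(\omega)=1-(1+c)\sin^2(d\omega),
\end{equation}
and the norm never exceeds $|p|(1+c|\sin d\omega|)$ on the way. Kicks of size $0$, and constant damping of the high frequencies, are the tools of \cite{GGH}. The amplifying kicks $c>1$ let us place the zeros of $G$ without waiting for a quarter period.

\begin{lemma}\label{lem:real}
Let $K>0$ and $g(\omega)=\min(1,K/\omega)$. Let $(d_j,c_j)$, $1\le j\le N$, be blocks with factors $G_j$, and let $T>8/K+2\sum d_j$. For every $\delta>0$ there is $u\in C_c^\infty(0,T)$ such that, for all $\omega>0$ and $t\in[0,T]$,
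\begin{align*}
|M_u(T,\omega)|&\le g^2|G_1\cdots G_N|+\delta,\\
|M_u(t,\omega)|&\le1+\delta+g^2\max_j|G_1\cdots G_{j-1}|\,(1+c_j|\sin d_j\omega|).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:cont}, it suffices to find a piecewise constant $u$. The norm of a solution is monotone on each interval where $u$ is constant, so we only need to check the switching times.

\emph{Step 1: high frequencies.} If $u=-k$ with $0<k\le\omega$, then $V=p^2+q^2+(k/\omega)pq$ satisfies $V'=-kV$. It lies between $\frac12(p^2+q^2)$ and $\frac32(p^2+q^2)$. After a time $4/k$, the norm is therefore multiplied by at most $\sqrt3e^{-2}<1/4$. For $\omega<k$ the norm does not increase. We apply this successively with $k=K,2K,\dots,2^{n-1}K$. This takes a time less than $8/K$ and gives a matrix of norm at most $\max(g^2,4^{-n})$.

\emph{Step 2: the blocks.} We continue with a kick of size $0$, then the $N$ blocks, then free motion. Each kick of size $c$ is replaced by a pulse of length $\eta$, with $u=\eta^{-1}\log c$ if $c>0$ and $u=-\eta^{-2}$ if $c=0$. The matrix of the pulse has norm at most $\max(1,c)$. By Duhamel's formula, it differs from the kick by at most $\eta\omega\max(1,c)$.

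Hence all partial products in this step are bounded by $C=\prod\max(1,c_j)$. As $\eta\to0$ they converge to the ideal ones, uniformly for bounded $\omega$. Choose $n$ and $R$ with $C\max(g(R)^2,4^{-n})\le\delta/3$. This settles the range $\omega\ge R$. Then choose $\eta$ so small that the total time is less than $T$ and the errors for $\omega\le R$ are at most $\delta/3$. Both estimates hold with $2\delta/3$, which leaves room for smoothing.
\end{proof}

\begin{lemma}\label{lem:disc}
Let $g$ be as above and let $E_w(\ell)<\eps$. For all large $N$, with $h=\ell/(2N)$, there is $b\in[0,\infty)^N$ such that
\begin{equation}\label{eq:feas}
w(\omega)g(\omega)\prod_{j=1}^N|1-b_j\sin^2h\omega|\le\eps,\qquad\omega\in\Sigma.
\end{equation}
\end{lemma}

\begin{proof}
Take $f\in\calF_\ell$ with $f(0)=1$ and $\sup_\Sigma w|f|<\eps$, and let $\phi$ be its density. The normalized Riemann sums
\[
f_N(\omega)=\sum_{|n|\le N}\phi(2nh)\cos(2nh\omega)\Big/\sum_{|n|\le N}\phi(2nh)
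\]
are uniformly bounded for large $N$ and converge to $f$ locally uniformly. So $gf_N\to gf$ uniformly on $\Sigma$. Now $f_N$ is a polynomial of degree at most $N$ in $s=\sin^2h\omega$, equal to $1$ at $s=0$. Thus $f_N=\prod_{j=1}^N(1-\beta_js)$ with $\beta_j\in\mathbb C$. Since $\big|1-|\beta_j|s\big|\le|1-\beta_js|$, we can take $b_j=|\beta_j|$.
\end{proof}

\begin{theorem}\label{th:formula}
For every $T>0$,
\[
\inf_{u\in L^1(0,T)}\|\Phi_u(T)\|=\inf_{u\in C_c^\infty(0,T)}\|\Phi_u(T)\|=E(T).
\]
\end{theorem}

\begin{proof}
Let $\eps>E(T)$. Since the densities $\phi$ have compact support, $E(\ell)<\eps$ for some $\ell<T$. Take $K>8/(T-\ell)$, and take $b$ from Lemma~\ref{lem:disc}. The blocks $(h,(b_j-1)^+)$ have total duration $\ell$ and satisfy $|G_j|\le|1-b_j\sin^2h\omega|$. Lemma~\ref{lem:real} gives $u\in C_c^\infty(0,T)$ with $\|\Phi_u(T)\|\le\eps+\delta$.

For the lower bound, let $E(T)>0$ and $u\in L^1(0,T)$, and take $\nu$ from Lemma~\ref{lem:dual} with $w=1$. We apply Lemma~\ref{lem:cons} to multiplication by $\omega$ on $L^2(|\nu|)$, with $z(0)=(1,0)$ and $\xi=d\nu/d|\nu|$. Letting $t\to T$, we obtain
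\[
1=\int\big(M_u(T,\omega)\big)_{11}\,d\nu(\omega)\le\|\Phi_u(T)\|/E(T).\qedhere
\]
\end{proof}

\subsection{Stabilization results}

Theorem~\ref{th:formula} gives no bound at intermediate times, so it cannot be iterated to obtain convergence to zero. The next proposition is the key step: its overshoot bound does not depend on $\eps$.

\begin{proposition}\label{prop:over}
There is a constant $C_0$, depending only on $\omega_1$, with the following property. If $E_w(\ell)=0$ and $\tau,\eps\in(0,1]$, there is $u\in C_c^\infty(0,\ell+\tau)$ such that, for all $\omega\in\Sigma$ and $0\le t\le\ell+\tau$,
\[
w(\omega)|M_u(\ell+\tau,\omega)|\le\eps,\qquad w(\omega)|M_u(t,\omega)|\le C_0\tau^{-2}.
\]
\end{proposition}

\begin{proof}
It suffices to obtain $3\eps$ in the first bound. Let $K=32/\tau$. Take $N$ so large that Lemma~\ref{lem:disc} applies, $h\omega_1\le\pi/2$ and $g(\pi/(2h))<\eps/2$. Write $s=s(\omega)=\sin^2h\omega$ and $\sigma=s(\omega_1)$. Then
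\begin{equation}\label{eq:sigma}
h^2/\sigma\le\Gamma:=\pi^2/(4\omega_1^2),\qquad\text{and}\qquad s(\omega)\ge\sigma\ \text{ if }\omega\in\Sigma\text{ and }g(\omega)\ge\eps/2.
\end{equation}

\emph{Step 1: choice of the factors.} The set of $b\in[0,\infty)^N$ satisfying \eqref{eq:feas} is closed and nonempty. Choose an element that minimizes $\sum b_j$, and order it so that $b_1\le\dots\le b_N$. Put
\[
\Pi_m(s)=\prod_{j\le m}(1-b_js),\qquad\theta_m=\sigma\sum_{j\le m}b_j,\qquad0\le m\le N.
\]
We claim that
\begin{equation}\label{eq:theta}
\sigma b_N\le1,\qquad e^{\theta_N}\le2/\eps.
\end{equation}
This is clear if $b_N=0$, so let $b_N>0$. Suppose that $wg|\Pi_N(s)|\le\eps/2$ at every $\omega\in\Sigma$ with $b_Ns\le1$. Replace $b_N$ by $b'=b_N-\eta$, with $\eta>0$ small. For $s\le1/b_N$ the product changes by $O(\eta)$. For $1/b_N<s<1/b'$ the new product is $O(\eta)$. For $s\ge1/b'$ its modulus does not increase. So \eqref{eq:feas} still holds, which contradicts minimality.

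Hence there is $\omega\in\Sigma$ with $b_Ns\le1$ and
\[
\eps/2<wg\,\Pi_N(s)\le g\exp\Big(-s\sum_jb_j\Big).
\]
By \eqref{eq:sigma}, $s\ge\sigma$ at this point, and \eqref{eq:theta} follows.

\emph{Step 2: the partial products decay.} We show that
\begin{equation}\label{eq:partial}
wg\,|\Pi_m(s)|\le2e^{-\theta_m},\qquad\omega\in\Sigma,\quad0\le m\le N.
\end{equation}
Let $s\ge\sigma$. The function $b\mapsto|1-bs|e^{\sigma b}$ is at most $1$ on $[0,1/s]$ and increasing on $[1/s,\infty)$. In the ordered product $\prod_j|1-b_js|e^{\sigma b_j}$, the factors that are at most $1$ therefore precede all the others. It follows that
\[
|\Pi_m(s)|e^{\theta_m}\le\max\big(1,|\Pi_N(s)|e^{\theta_N}\big),
\]
and \eqref{eq:feas} and \eqref{eq:theta} give \eqref{eq:partial}. If $s<\sigma$, then $g<\eps/2$. The same argument without the exponentials gives $wg|\Pi_m|\le\max(wg,wg|\Pi_N|)\le\eps\le2e^{-\theta_m}$.

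\emph{Step 3: slowing down the blocks.} Put $a_j=h^2b_je^{-\theta_j}$ and $\kappa=\tau/(8+8\Gamma)$. By \eqref{eq:sigma},
\[
\sum_ja_j\le\Gamma\sum_j(\theta_j-\theta_{j-1})e^{-\theta_j}\le\Gamma.
\]
If $b_j\le1$, we use the block $(d_j,c_j)=(h,0)$, for which $|G_j|\le|1-b_js|$. If $b_j>1$, we write $b_j=1/\sin^2\alpha_j$ with $0<\alpha_j<\pi/2$, and we set
\[
k_j=\lceil\kappa a_j/h\rceil,\qquad d_j=k_jh,\qquad c_j=\cot^2(k_j\alpha_j).
\]
When $k_j\ge2$, the bounds $k_j\le2\kappa a_j/h$, $\alpha_j^2\le\pi^2/(4b_j)$ and $a_j\le h^2b_j$ give $(k_j\alpha_j)^2\le\pi^2\kappa^2a_j$. Therefore
\begin{equation}\label{eq:angles}
\sum_{k_j\ge2}(k_j\alpha_j)^2\le\pi^2\kappa^2\Gamma<\log2.
\end{equation}
In particular, $0<k_j\alpha_j<\pi/2$ whenever $b_j>1$. By \eqref{eq:G} and the inequality $|\sin kx|\le k|\sin x|$,
\[
|G_j|=\frac{|\sin k_j(\alpha_j-h\omega)\,\sin k_j(\alpha_j+h\omega)|}{\sin^2k_j\alpha_j}
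\le\Big(\frac{k_j\sin\alpha_j}{\sin k_j\alpha_j}\Big)^2|1-b_js|.
\]
The squared ratio is $1$ if $k_j=1$. Otherwise it is at most $e^{(k_j\alpha_j)^2}$, because $\sin x\ge xe^{-x^2/2}$ on $[0,1]$. So \eqref{eq:angles} yields
\begin{equation}\label{eq:dom}
|G_1\cdots G_m|\le2|\Pi_m(s)|,\qquad0\le m\le N.
\end{equation}
For $b_j>1$ we also have $c_j\le(k_j\alpha_j)^{-2}\le b_j/k_j^2$, so that
\[
c_j|\sin d_j\omega|\le b_jh\omega/k_j\le e^{\theta_j}\omega/\kappa.
\]
The resulting bound is trivial for $b_j\le1$.

\emph{Step 4: conclusion.} The time required is
\[
8/K+2\sum d_j\le\tau/4+2Nh+2\kappa\Gamma\le\ell+\tau/2.
\]
By \eqref{eq:feas} and \eqref{eq:dom}, $wg^2|G_1\cdots G_N|\le2\eps$. Using \eqref{eq:partial}, \eqref{eq:dom}, $g\omega\le K$ and $\theta_j-\theta_{j-1}\le1$, we get
\[
wg^2|G_1\cdots G_{j-1}|(1+c_j|\sin d_j\omega|)\le4ge^{-\theta_{j-1}}\big(1+e^{\theta_j}\omega/\kappa\big)\le4+4eK/\kappa.
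\]
Since $K/\kappa=256(1+\Gamma)\tau^{-2}$, Lemma~\ref{lem:real} with $\delta=\eps$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:ext}
Suppose that $E_w(\ell)=0$ for all $\ell>0$. For every $T>0$ there is $u\in C^\infty([0,T))$ such that $\sup_\Sigma w|M_u(t,\cdot)|\to0$ as $t\to T$.
\end{corollary}

\begin{proof}
Let $t_n=(1-2^{-n})T$. Suppose that $u$ has been built on $[0,t_n]$ so that $w_n:=8^nw|M_u(t_n,\cdot)|\le1$, which is true for $n=0$. The weight $w_n$ is bounded by a multiple of $w$, so $E_{w_n}\equiv0$. On $[t_n,t_{n+1}]$ we apply Proposition~\ref{prop:over} with the weight $w_n$, with $\eps=1/8$, and with $\tau=\tau_n=\min(1,2^{-n-2}T)$. Then $w_{n+1}\le1$. On this interval, $w|M_u(t,\cdot)|\le C_08^{-n}\tau_n^{-2}$, which tends to $0$.
\end{proof}

A \emph{sampled feedback} assigns to each $r>0$ a duration $\tau(r)>0$ and a control $v_r\in C_c^\infty(0,\tau(r))$. Starting from $t_0=0$, one measures $r_n=\|z(t_n)\|$ and applies $v_{r_n}(t-t_n)$ until $t_{n+1}=t_n+\tau(r_n)$. We now state the main result.

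\begin{theorem}\label{th:main}
Consider the following statements.
\begin{enumerate}
\item[(i)] $T_*=0$.
\item[(ii)] For every $T>0$ there is $u\in C^\infty([0,T))$ such that $\|\Phi_u(t)\|\to0$ as $t\to T$.
\item[(iii)] For every $\mu\in(0,\frac12)$ there is a sampled feedback that makes the origin Lyapunov stable and steers every $z_0\in\calH$ to zero in a time at most $C_\mu\min(1,\|z_0\|^\mu)$.
\item[(iv)] For some $T_\infty\in(0,\infty]$ there is a locally Lipschitz feedback $u=\mathcal K(t,z)$ on $[0,T_\infty)\times(\calH\setminus\{0\})$ such that every maximal solution in $\calH\setminus\{0\}$ starting at $t=0$ has a finite life span, at the end of which it tends to zero.
\item[(v)] For every $T>0$, the set $\mathcal N_T$ has nonempty interior.
\end{enumerate}
Statements (i) and (ii) are equivalent and imply the others. If $\Lambda$ has compact resolvent, all five are equivalent.
\end{theorem}

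\begin{proof}
\emph{Step 1: the direct implications.} Corollary~\ref{cor:ext} with $w=1$ gives (i)$\Rightarrow$(ii). Conversely, Theorem~\ref{th:formula} gives $E(T)\le E(t)\le\|\Phi_u(t)\|$ for $0<t<T$, so (ii)$\Rightarrow$(i). Taking $\mathcal K(t,z)=u(t)$ gives (ii)$\Rightarrow$(iv), and (iii)$\Rightarrow$(v) is immediate.

\emph{Step 2: (i)$\Rightarrow$(iii).} Let $\tau(r)=\min(1,r^\mu)$. Take $v_r$ from Proposition~\ref{prop:over} with $w=1$, $\ell=\tau=\tau(r)/2$ and $\eps=\min(1/2,1/r)$. Then $r_{n+1}\le\min(1,r_n/2)$, so $\sum_n\tau(r_n)\le C_\mu\min(1,r_0^\mu)$. Whenever $r_n\le1$,
\[
\|z(t)\|\le4C_0\,r_n^{1-2\mu},\qquad t_n\le t\le t_{n+1}.
\]
This gives both Lyapunov stability and convergence to zero.

\emph{Step 3: (iv)$\Rightarrow$(v).} By continuous dependence, the life span $\mathcal T(z_0)$ is lower semicontinuous on $\calH\setminus\{0\}$. It is finite, so by Baire's theorem it has a point of continuity $\bar z$. Let $0<\eta<\mathcal T(\bar z)$ and $\bar t=\mathcal T(\bar z)-\eta$. On a neighborhood $U$ of $\bar z$ we have $\bar t<\mathcal T<\bar t+2\eta$. Since $S$ is a group, the closed loop can also be solved backward, with continuous dependence. The states reached from $U$ at time $\bar t$ therefore contain a nonempty open set. All of them belong to $\mathcal N_{2\eta}$.

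\emph{Step 4: (v)$\Rightarrow$(i) for compact resolvent.} Suppose that $0<T<T'<T_*$. Let $\omega_n$ be the distinct eigenvalues of $\Lambda$, and choose a unit eigenvector $e_n$ for each. Take $\nu=\sum\nu_n\delta_{\omega_n}$ satisfying \eqref{eq:nu} on $[-T',T']$ with $w=1$. The vectors
\[
x=\sum|\nu_n|^{1/2}e_n,\qquad\xi_0=\sum\operatorname{sgn}(\nu_n)|\nu_n|^{1/2}e_n
\]
satisfy $\langle x,\cos(s\Lambda)\xi_0\rangle=1$ for $|s|\le T'$.

Let $\bar z$ be any state that involves only finitely many frequencies. Using a polynomial factor, choose $f\in\calF_{T'-T}$ that vanishes at these frequencies and has $f(0)=1$. For $\lambda\ne0$, the state $\bar z+\lambda(x,0)$ and the vector $\xi=\lambda^{-1}f(\Lambda)\xi_0$ satisfy the hypothesis of Lemma~\ref{lem:cons}. So this state is not in $\mathcal N_T$. Such states are dense in $\calH$, which contradicts (v).
\end{proof}

\begin{remark}
Statement (v) holds for any finite-time stabilizing feedback whose trajectories are admissible and whose settling time tends to $0$ with the initial state. For compact resolvent, $T_*=0$ is thus necessary for all such feedbacks, including discontinuous and dynamic ones.
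\end{remark}

\begin{corollary}\label{cor:rate}
If $T_*<T<\infty$, then for every nonincreasing $\varphi:[0,\infty)\to(0,\infty)$ there is $u\in C^\infty([0,\infty))$ with $\|\Phi_u(t)\|\le\varphi(t)$ for all $t\ge T$. If $T_*=\infty$, then $\|\Phi_u(t)\|\ge E(t)>0$ for all $t>0$ and all locally integrable $u$.
\end{corollary}

\begin{proof}
Write $T=\ell+\tau$ with $\ell>T_*$ and $0<\tau\le1$. On $[(n-1)T,nT]$, apply Proposition~\ref{prop:over} with $w=1$ and $\eps_n=\min\big(1,\tau^2\varphi((n+1)T)/C_0\big)$. For $nT\le t\le(n+1)T$ and $n\ge1$, this gives $\|\Phi_u(t)\|\le C_0\tau^{-2}\eps_n\le\varphi(t)$. The second claim follows from Theorem~\ref{th:formula}.
\end{proof}

When $T_*>0$, the obstruction disappears for sufficiently regular data. The threshold is quasi-analyticity.

\begin{theorem}\label{th:regular}
Let $\psi$ be as in Theorem~\ref{th:IL}, and let $\calH_\psi=D(e^{\psi(\Lambda)})\times D(e^{\psi(\Lambda)})$.
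\begin{enumerate}
\item[(a)] If $J(\psi)=\infty$, then for every $T>0$ one control $u\in C^\infty([0,T))$ steers all of $\calH_\psi$ to zero in time $T$.
\item[(b)] If $J(\psi)<\infty$, $T_*>0$ and $\Lambda$ has compact resolvent, then some $(x,0)\in\calH_\psi$ cannot be steered to zero in any time $T<T_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $w=e^{-\psi}$. Suppose that $E_w(\ell)>0$ for some $\ell$, and take $\nu$ from Lemma~\ref{lem:dual}. The even part of $w\nu-\delta_0$ is a nonzero measure whose Fourier transform vanishes on $[-\ell,\ell]$. This contradicts Theorem~\ref{th:IL}(b). So Corollary~\ref{cor:ext} applies, and $\|\Phi_u(t)w(\Lambda)\|\to0$.

(b) Let $T_k<T_*$ increase to $T_*$. Take a measure from Lemma~\ref{lem:dual} for a time slightly larger than $T_k$, and multiply it by a function from Theorem~\ref{th:IL}(a) applied to $2\psi$. This gives $\nu^k=\sum_n\nu_n^k\delta_{\omega_n}$ with $\int e^{2\psi}d|\nu^k|<\infty$ and $\int\cos(s\omega)\,d\nu^k=1$ for $|s|\le T_k$.

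Put $x=\sum x_ne_n$ with $x_n^2=\sum_k\gamma_k|\nu_n^k|$, where the $\gamma_k>0$ are so small that $x\in D(e^{\psi(\Lambda)})$. The vector $\xi^k=\sum_{x_n\ne0}(\nu_n^k/x_n)e_n$ has $\|\xi^k\|^2\le\|\nu^k\|/\gamma_k$. It satisfies $\langle x,\cos(s\Lambda)\xi^k\rangle=1$ for $|s|\le T_k$. By Lemma~\ref{lem:cons}, $(x,0)\notin\mathcal N_{T_k}$ for every $k$.
\end{proof}

\section{Computation of the critical time}

By Lemma~\ref{lem:dual}, the formula of \cite{P} determines $T_*$ for every $\Sigma$. For separated sequences it reduces to the interior Beurling--Malliavin density \cite{MP}. The cases that we need have short classical proofs, which we include. Let $\Sigma=\{\omega_1<\omega_2<\cdots\}$ be discrete, and let $n(r)$ be the number of its points in $(0,r]$. Multiplicities play no role.

\begin{proposition}\label{prop:T}
\begin{enumerate}
\item[(a)] If $\Sigma$ is finite or $\omega_n/n\to\infty$, then $T_*=0$.
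\item[(b)] Suppose that $n(r)=Dr+O(r^\alpha)$ with $D>0$ and $0<\alpha<1$, and that $\omega_{n+1}-\omega_n\ge c\,\omega_n^{-\beta}$ for some $c,\beta>0$. Then $T_*=\pi D$.
\item[(c)] If $\operatorname{dist}(r,\Sigma)\to0$ as $r\to\infty$, then $T_*=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $f_0\in\calF_\delta$ with $|f_0|\le f_0(0)=1$ on $\R$. The function
\[
f(\omega)=f_0(\omega)\Big(\frac{\sin(\delta\omega/2n)}{\delta\omega/2n}\Big)^{2n}\prod_{j\le n}\Big(1-\frac{\omega^2}{\omega_j^2}\Big)
\]
belongs to $\calF_{2\delta}$ and vanishes at $\omega_1,\dots,\omega_n$. This settles the finite case. For $\omega>\omega_n$, the inequality $n^n\le e^nn!$ gives
\[
|f(\omega)|\le\prod_{j\le n}\Big(\frac{2n}{\delta\omega_j}\Big)^2\le\prod_{j\le n}\Big(\frac{2ej}{\delta\omega_j}\Big)^2,
\]
which tends to $0$ as $n\to\infty$. Hence $E(2\delta)=0$ for every $\delta>0$.

(b) Let $F(\zeta)=\prod(1-\zeta^2/\omega_n^2)$ and fix $\alpha<\alpha'<\gamma<1$. For $|\im\zeta|\ge1$,
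\begin{equation}\label{eq:F}
\log|F(\zeta)|=\operatorname{Re}\int_0^\infty\frac{2\zeta^2}{\zeta^2-r^2}\,\frac{n(r)}r\,dr=\pi D|\im\zeta|+O(|\zeta|^{\alpha'}).
\end{equation}
Indeed, splitting the integral at $|\zeta|/2$ and $2|\zeta|$ shows that $n(r)-Dr$ contributes $O(|\zeta|^\alpha\log(2|\zeta|))$. Note also that $|F(x+iy)|$ increases with $|y|$. Take $f$ as in \eqref{eq:gevrey}. By the Paley--Wiener theorem, $fF\in\calF_{\pi D+2\delta}$. This function equals $1$ at $0$ and vanishes on $\Sigma$, so $T_*\le\pi D$.

For the converse, let $R$ be a midpoint $(\omega_n+\omega_{n+1})/2$. A unit interval at distance $r$ from $0$ contains $O(1+r^\alpha)$ points of $\Sigma\cup-\Sigma$. With the separation hypothesis, this gives
\[
\log\Big|\frac{F(R+i)}{F(R)}\Big|=\frac12\sum_{\lambda\in\Sigma\cup-\Sigma}\log\big(1+|R-\lambda|^{-2}\big)=O(R^\alpha\log R).
\]
The same computation, with the term $\lambda=\omega_n$ omitted, bounds $\log|F(\omega_n+i)/F'(\omega_n)|$. By \eqref{eq:F}, $|F'(\omega_n)|\ge\exp(-C\omega_n^{\alpha'})$. Likewise, $|F(\zeta)|\ge\exp(\pi D|\im\zeta|-CR^{\alpha'})$ on the boundary of the square $[-R,R]^2$.

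Let $|t|\le\pi D-\delta$, and integrate $f(\zeta)\cos(t\zeta)/(\zeta F(\zeta))$ over these boundaries. The integrals tend to zero, so the residue theorem gives
\[
1=-2\sum_n\frac{f(\omega_n)}{\omega_nF'(\omega_n)}\cos(t\omega_n),
\]
with summable coefficients. By Lemma~\ref{lem:dual}, $T_*\ge\pi D-\delta$.

(c) For every $D>0$, the set $\Sigma$ contains points $\omega'_n$ with $|\omega'_n-n/D|\le1/(4D)$ for all large $n$. Since $T_*$ is nondecreasing in $\Sigma$, part (b) gives $T_*\ge\pi D$.
\end{proof}

\section{Applications}

In all the examples below, $\Lambda$ has compact resolvent.

\subsection{Beam equation}

Consider the hinged beam
\[
y_{tt}+y_{xxxx}=u(t)y_t\ \text{ in }(0,1),\qquad y=y_{xx}=0\ \text{ at }x=0,1.
\]
Here $\omega_n=n^2\pi^2$, so $T_*=0$. For every $T>0$, a single coefficient $u\in C^\infty([0,T))$ brings all finite-energy solutions to rest at time $T$. Allowing $u$ to change sign thus turns the arbitrary decay rates of \cite{GGH} into exact extinction in arbitrarily short time.

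\subsection{Wave equation}

Consider $y_{tt}-\Delta y=u(t)y_t$ in a bounded domain $\Omega\subset\R^d$, with $y=0$ on $\partial\Omega$.

\emph{The string.} For $\Omega=(0,L)$ we have $\omega_n=n\pi/L$, so $T_*=L$. Any decay rate can be imposed from any time $T>L$ on, but all five statements of Theorem~\ref{th:main} fail. If the damping acts only on finitely many modes, as in \cite[Section 5.3]{FLO}, the restriction to $\mathcal W^\perp$ is \eqref{eq:y} with finite $\Sigma$. That restriction can be stabilized in any time.

Singular controls may still produce extinction once the time $T_*$ has elapsed. Take $L=1$ and $u(t)=-\pi/\sin\pi t$. In the variable $X_0=\cos\pi t$, the $n$th mode solves
\[
(1-X_0^2)Y''-(1+X_0)Y'+n^2Y=0.
\]
A solution is $Y=\frac12(P_n+P_{n-1})$, where $P_n$ is the Legendre polynomial. It satisfies $Y(1)=1$ and $Y(-1)=0$, so the mode starts at rest and vanishes with its velocity at $t=1$. The modal energies are nonincreasing, and $\|y_t(t)\|\le t\|y_{xx}(0)\|$, which gives admissibility. By dominated convergence, every string released from rest with $y(0)\in H^2\cap H_0^1$ stops at time $1=T_*$.

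\emph{Higher dimensions.} Let $\Omega$ be a box with $d\ge2$. Then $\Sigma$ contains all numbers $(c_1m^2+c_2n^2+c_3)^{1/2}$ with $m,n\ge1$, for some $c_1,c_2>0$ and $c_3\ge0$. Choosing first $m$ and then $n$ as large as possible without exceeding $r$ gives $\operatorname{dist}(r,\Sigma)=O(r^{-1/2})$. So $T_*=\infty$.

The same conclusion holds whenever the frequencies, counted with multiplicity, obey a two-term Weyl law $C_1r^d-C_2r^{d-1}+o(r^{d-1})$. Indeed, for each $\delta>0$, the interval $(r,r+\delta]$ then meets $\Sigma$ for all large $r$. This covers smooth domains whose periodic billiard trajectories have measure zero \cite{I}.

For all these domains, Corollary~\ref{cor:rate} limits the uniform decay rate. By Theorem~\ref{th:regular}, for each $0<\gamma<1$ some data in $\calH_\psi$ with $\psi(\omega)=\omega^\gamma$ can never be steered to zero. For $\psi(\omega)=\delta\omega$ with $\delta>0$, all data in $\calH_\psi$ can be steered to zero in any time.

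\subsection{Plate equation}

Consider the hinged plate
\[
y_{tt}+\Delta^2y=u(t)y_t\ \text{ in }\Omega=(0,a)\times(0,b),\qquad y=\Delta y=0\ \text{ on }\partial\Omega.
\]
With $\vartheta=a^2/b^2$, we have $\Sigma=\{\pi^2a^{-2}(m^2+\vartheta n^2):m,n\ge1\}$.

Let $\vartheta$ be rational. A positive definite integral binary quadratic form represents only $O(r/\sqrt{\log r})$ integers up to $r$ \cite{B}. Hence $n(r)=o(r)$ and $T_*=0$, so the plate can be stabilized in any prescribed time.

Let $\vartheta$ be irrational and not a Liouville number, which is true for almost every rectangle. The frequencies are then simple, and counting lattice points gives $n(r)=abr/(4\pi)+O(\sqrt r)$. For some $c,\beta>0$, we have $|k+\vartheta l|\ge c(1+|l|)^{-\beta}$ for all integer pairs $(k,l)\ne(0,0)$. This is the separation needed in Proposition~\ref{prop:T}(b). Therefore
\[
T_*=ab/4.
\]
Such a plate admits every decay rate, but none of the statements of Theorem~\ref{th:main} holds for it.

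\section{Conclusion}

For second-order systems controlled through a scalar damping coefficient, observability does not decide finite-time stabilizability. The deciding quantity is the gap characteristic of the set of frequencies. It gives the exact threshold time for arbitrarily strong contraction, and it separates stabilization in any time, arbitrary decay and limited decay.

Several questions remain. Our feedbacks are time-varying or sampled, and we bound the state but not the force $uBz$. We do not know whether a continuous time-invariant feedback exists when $T_*=0$. For $0<T_*<\infty$, we have not classified the spectra for which every state can be steered to zero in some time $T\ge T_*$. Finally, a damping localized in space does not commute with $\Lambda$ and would need a different method.

\end{document}
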